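# A short proof of multiplier recovery for mixed integer quadratic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function whose variables are binary or lie in $[0,1]$. Suppose that a KKT pair satisfies the extended global optimality condition. Tian and Lu proved that its multiplier can then be recovered by solving two conic programs. We give a shorter proof, which varies one coordinate at a time and uses the fact that $t(1-t)$ has no double root. It needs no necessary optimality conditions and no distinction between binary, boundary and interior coordinates. It covers at once the cone of quadratic functions nonnegative on the box and every subcone containing the certificate of the KKT pair. Under the same condition, it also gives a square-root error bound when the first program is solved inexactly.

## 1. Introduction

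The subject of this paper is the mixed integer quadratic program (MQP)

$$
\begin{aligned}
\min\quad & F(x)=\tfrac12x^TQx+c^Tx\\
\text{s.t.}\quad & x_i\in\{0,1\},\ i\in I,\\
& x_i\in[0,1],\ i\in J.
\end{aligned}\tag{1}
$$

Here $Q$ is a real symmetric $n\times n$ matrix, $c\in\mathbb R^n$, and $I,J$ partition $\{1,\dots,n\}$. We write $\mathcal F\subseteq[0,1]^n$ for the feasible set and $V$ for the optimal value.

MQP includes 0-1 and box constrained quadratic programming, so it is NP-hard. Much work has therefore gone into conditions that certify a global solution. Fang et al. [3] treated the 0-1 case by canonical duality. Zălinescu [9] gave a rigorous account of the certificates that come from a convex Lagrangian. Sturm and Zhang [7] studied cones of quadratic functions nonnegative on a given set, and Burer [2] found a completely positive representation of mixed binary programs. Lu et al. connected such cones with Lagrangian multipliers, for 0-1 problems in [6] and for quadratically constrained problems in [5]. Bomze et al. [1] gave a copositive certificate for extended trust-region problems, and Kim and Kojima [4] proved the equivalence of several sufficient optimality conditions.

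Tian and Lu [8] studied problem (1) under the extended global optimality condition, recalled in Section 3. Their key result, Theorem 4.4, says that the KKT multiplier is then the unique solution of a second conic program, posed on the optimal set of a first one. Their Theorem 5.1 extends this to subcones that contain the certificate. We prove both theorems, with no added hypothesis, from a single inequality in one real variable. The results and the two-program construction belong to the earlier work. Our contribution is the proof and the error bound that follows from it.

Section 2 records two formulas for the Lagrangian, and Section 3 recalls the solvable conditions. Section 4 proves the main theorem, using only those two formulas and the definitions. Section 5 treats the algorithm, the error bound and an example. Section 6 compares the proof with earlier ones.

Throughout, $e_i$ is the $i$-th unit vector and $e$ is the all-ones vector. We write $\Lambda=\operatorname{Diag}(\lambda)$, and $\mathcal M_{n+1}$ denotes the symmetric matrices of order $n+1$. Inequalities between vectors are componentwise.

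## 2. Lagrangian function and KKT pairs

Let $\mathcal G=\{\lambda\in\mathbb R^n:\lambda_j\ge0\text{ for }j\in J\}$. The Lagrangian of (1) is

$$
L(x,\lambda)=F(x)-\sum_{j=1}^n\lambda_jx_j(1-x_j).
$$

For $x\in\mathcal F$ and $\lambda\in\mathcal G$ we have

$$
\lambda_jx_j(1-x_j)\ge0\qquad(j=1,\dots,n), \tag{2}
$$

since this product is zero for $j\in I$ and has nonnegative factors for $j\in J$.

A pair $(x^*,\lambda^*)\in\mathcal F\times\mathcal G$ is a *KKT pair* if

$$
\nabla_xL(x^*,\lambda^*)=0,\qquad \lambda_j^*x_j^*(1-x_j^*)=0\quad(j=1,\dots,n).
$$

For such a pair put $H=Q+2\Lambda^*$. The quadratic function $L(\cdot,\lambda^*)$ has Hessian $H$. At $x^*$ its value is $F(x^*)$ and its gradient is zero. Hence

$$
L(x,\lambda^*)=F(x^*)+\tfrac12(x-x^*)^TH(x-x^*). \tag{3}
$$

## 3. Solvable conditions

Define

$$
D_{n+1}=\left\{U\in\mathcal M_{n+1}:\begin{bmatrix}1\\x\end{bmatrix}^TU\begin{bmatrix}1\\x\end{bmatrix}\ge0\ \text{ for all }x\in[0,1]^n\right\}
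$$

and

$$
M(\sigma,\lambda)=\begin{bmatrix}\sigma&\frac12(c-\lambda)^T\\[2pt] \frac12(c-\lambda)&\frac12Q+\Lambda\end{bmatrix}.
$$

Multiplying out shows that $M(\sigma,\lambda)\in D_{n+1}$ means exactly that $\sigma+L(x,\lambda)\ge0$ on $[0,1]^n$.

**Condition 1 (Extended global optimality condition [8]).** The pair $(x^*,\lambda^*)$ is a KKT pair and $M(-F(x^*),\lambda^*)\in D_{n+1}$.

We call this matrix the *certificate* of the pair. The next proposition explains why one wants to find $\lambda^*$. It corresponds to [8, Theorems 3.3, 3.4 and 4.1] and is not needed for the main theorem. Let

$$
T(x^*)=\{d\in\mathbb R^n: d_i\ge0\text{ if }x_i^*=0,\ \ d_i\le0\text{ if }x_i^*=1\}.
$$

**Proposition 3.1.** *A KKT pair satisfies Condition 1 if and only if $d^THd\ge0$ for all $d\in T(x^*)$. In that case every local minimizer of $L(\cdot,\lambda^*)$ on $[0,1]^n$ is global. If $d^THd>0$ for all nonzero $d\in T(x^*)$, then $x^*$ is the only local minimizer.*

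*Proof.* The cone $T(x^*)$ consists of the nonnegative multiples of the vectors $x-x^*$ with $x\in[0,1]^n$. So (3) gives the equivalence, and shows that the minimum is then $F(x^*)$. It also gives

$$
L(x^*+s(x-x^*),\lambda^*)-F(x^*)=s^2\,\bigl(L(x,\lambda^*)-F(x^*)\bigr).
$$

Letting $s\uparrow1$, we see that no $x$ with $L(x,\lambda^*)>F(x^*)$ is a local minimizer. Under the strict hypothesis this excludes every $x\ne x^*$. ∎

## 4. KKT multipliers and conic programs

Let $C$ be any subset of $D_{n+1}$. The first program is

$$
\max_{\sigma,\lambda}\ -\sigma\qquad\text{s.t.}\quad M(\sigma,\lambda)\in C,\quad\lambda\in\mathcal G. \tag{4}
$$

If $\sigma_d$ is the value of $\sigma$ at an optimal solution of (4), the second program is

$$
\max_{\lambda}\ e^T\lambda\qquad\text{s.t.}\quad M(\sigma_d,\lambda)\in C,\quad\lambda\in\mathcal G. \tag{5}
$$

**Theorem 4.1.** *Let $(x^*,\lambda^*)$ be a KKT pair of (1) with $M(-F(x^*),\lambda^*)\in C\subseteq D_{n+1}$.*

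*(a) The point $x^*$ is optimal for (1), and $(-F(x^*),\lambda^*)$ is optimal for (4). Thus $\sigma_d=-F(x^*)=-V$.*

*(b) Every feasible $\lambda$ of (5) satisfies $\lambda\le\lambda^*$, and $\lambda^*$ is the unique optimal solution of (5).*

*Proof.* (a) If $(\sigma,\lambda)$ is feasible for (4) and $x\in\mathcal F$, then (2) gives

$$
-\sigma\le L(x,\lambda)\le F(x). \tag{6}
$$

The two ends are equal for the feasible choices $(\sigma,\lambda)=(-F(x^*),\lambda^*)$ and $x=x^*$. So both choices are optimal.

(b) Let $\lambda$ be feasible for (5) and fix $i$. Let $x$ be $x^*$ with its $i$-th coordinate replaced by $t\in[0,1]$. For $j\ne i$, the $j$-th term of $L(x,\lambda)-L(x,\lambda^*)$ is $-\lambda_jx_j^*(1-x_j^*)$ by the KKT equations, and this is nonpositive by (2). Dropping these terms and using (3), we get

$$
\begin{aligned}
0\le L(x,\lambda)-F(x^*)&\le L(x,\lambda^*)-F(x^*)-(\lambda_i-\lambda_i^*)\,t(1-t)\\
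&=\tfrac12H_{ii}(t-x_i^*)^2-(\lambda_i-\lambda_i^*)\,t(1-t).
\end{aligned}\tag{7}
$$

If $\lambda_i>\lambda_i^*$, then $0\le t(1-t)\le K(t-x_i^*)^2$ on $[0,1]$ for a constant $K$. This makes $x_i^*$ a double root of $t(1-t)$, which has none. Hence $\lambda\le\lambda^*$. Finally, $\lambda^*$ is feasible by (a), and every other feasible $\lambda$ has a smaller coordinate sum. ∎

**Remark 1.** For $C=D_{n+1}$ the hypothesis is Condition 1, and Theorem 4.1 gives Theorem 4.2, Lemma 4.3 and Theorem 4.4 of [8]. For a subcone $C$ it gives Theorem 5.1 of [8]. We use the sign of $\sigma$ from programs (6) and (7) of that paper throughout. That paper writes $I\cup J\subseteq\{1,\dots,n\}$, but its arguments use $\mathcal F\subseteq[0,1]^n$, which is our partition convention.

## 5. Algorithm, error bound and example

Fix $C\subseteq D_{n+1}$. One choice from [8] is the cone of sums of a positive semidefinite matrix and an entrywise nonnegative matrix. The procedure below is the algorithm of [8], with a feasibility test added to the last step.

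**Algorithm 1.**

Step 1: Solve (4) to obtain $\sigma_d$.

Step 2: Solve (5) to obtain $\hat\lambda$.

Step 3: Find a local minimizer $\hat x$ of $L(\cdot,\hat\lambda)$ on $[0,1]^n$.

Step 4: Return $\hat x$ if $\hat x\in\mathcal F$ and $F(\hat x)=-\sigma_d$. Otherwise, or if Step 1 or Step 2 has no solution, report failure.

**Corollary 5.1.** *Any point returned by Algorithm 1 is optimal for (1). Under the hypothesis of Theorem 4.1, Step 2 gives $\hat\lambda=\lambda^*$. If also $d^THd>0$ for all nonzero $d\in T(x^*)$, the algorithm returns $x^*$.*

*Proof.* The first claim follows from (6), whose derivation did not use the KKT pair. The second is Theorem 4.1. For the third, Proposition 3.1 gives $\hat x=x^*$, and this point passes Step 4 by Theorem 4.1(a). ∎

**Remark 2.** The feasibility test is needed. For $n=1$, $I=\{1\}$, $F=0$ and $C=D_2$, we get $\hat\lambda=0$, and the infeasible point $\hat x=\frac12$ passes the value test. If the hypothesis of Theorem 4.1 holds and $H$ is invertible, Step 3 can be replaced by the formula $x^*=H^{-1}(\lambda^*-c)$.

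Inequality (7) does not require $x^*$ to minimize $L(\cdot,\lambda)$ exactly, once an error term is added. It therefore also controls the effect of an error $\eta$ in Step 1.

**Corollary 5.2.** *Assume Condition 1. Let $0<\eta\le\frac14$, and let $\lambda\in\mathcal G$ satisfy $M(-V+\eta,\lambda)\in D_{n+1}$. Then*

$$
\lambda_i-\lambda_i^*\le(2+H_{ii})\sqrt\eta\qquad(i=1,\dots,n).
$$

*If also $e^T\lambda\ge e^T\lambda^*$, then $\|\lambda-\lambda^*\|_1\le2(2n+\operatorname{tr}H)\sqrt\eta$.*

*Proof.* Condition 1 and (3) give $H_{ii}\ge0$. Since $V=F(x^*)$, the chain (7) holds with $-\eta$ in place of its initial $0$. Thus

$$
(\lambda_i-\lambda_i^*)\,t(1-t)\le\eta+\tfrac12H_{ii}(t-x_i^*)^2\qquad(0\le t\le1).
$$

Take for $t$ the point of $[\sqrt\eta,1-\sqrt\eta]$ nearest to $x_i^*$. Then $t(1-t)\ge\frac12\sqrt\eta$ and $(t-x_i^*)^2\le\eta$, which gives the first bound. If $e^T(\lambda-\lambda^*)\ge0$, then $\|\lambda-\lambda^*\|_1$ is at most twice the sum of the positive entries of $\lambda-\lambda^*$. This gives the second bound. ∎

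**Example 1.** Minimize $F(x)=x_1^2+4x_1x_2+x_2^2$ over $\{0,1\}^2$, and take $C=D_3$. The KKT pair $x^*=0$, $\lambda^*=0$ satisfies Condition 1, although $H=\begin{bmatrix}2&4\\4&2\end{bmatrix}$ is indefinite. Every $(0,\lambda)$ with $\lambda\le0$ is optimal for (4), so the first program alone does not determine the multiplier. Program (5) selects $\lambda^*$.

For $\lambda=(2\sqrt\eta,0)^T$ and $x\in[0,1]^2$ we have

$$
\eta+L(x,\lambda)=(x_1-\sqrt\eta)^2+2\sqrt\eta\,x_1^2+4x_1x_2+x_2^2\ge0.
$$

Hence the order $\sqrt\eta$ in Corollary 5.2 cannot be improved.

## 6. Conclusion

Under the extended global optimality condition, the KKT multiplier dominates every other optimal multiplier of the first conic program. Inequality (7) gives the reason: a larger multiplier would force $t(1-t)$ to have a double root.

The proof in [8] introduces the dual cone of $D_{n+1}$ and a lifted conic program. It appeals to conic optimality theory and to the equivalence of the conic programs with (1). It then shows that $x^*$ minimizes the Lagrangian of each competing multiplier and applies first-order conditions to that minimization. The cases $x_i^*=0$ and $x_i^*=1$ are settled by comparing gradients, and the case $0<x_i^*<1$ by a separate complementarity argument. Subcones require a further theorem.

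In our proof the conic part reduces to (6). This is ordinary weak duality, for which we claim no novelty; compare [1, Theorem 4.2] and [9, Proposition 9]. The main simplification is (7), which replaces the first-order conditions, the complementarity argument for the competing multiplier and all three cases.

The closest other works are [5] and [6]. We recall that they use the same maximal multiplier idea, in [5] under linear independence of the active constraint gradients. We did not have their texts, so the detailed comparison above is with [8] only. The absence of a double root is the one-variable form of that independence condition, and here it is used directly, without the KKT theorem.
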